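\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\st}{\mathit{start}}
\newcommand{\en}{\mathit{end}}

\title{A Counting Proof of Fair Course Allocation\\ under Binary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seats in oversubscribed courses must be divided among students who have credit caps and cannot attend two courses at once. Suppose that each course is an interval of time, all courses carry equal credit, and each student either wants a course or does not. Biswas, Ke, Khuller and Liu proved that a round-robin algorithm then produces an allocation that is envy-free up to one good considering charity (EF1-CC): a student below her cap envies neither another student nor the pool of unassigned seats by more than one course.

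We prove this theorem, for the same algorithm and under the same hypotheses, by a single count of the end times of one student's courses. The count replaces both inductions of the original proof. It also shows that the same allocation is a $1/2$-approximation for total utility and, when all students want all courses, for the max-min objective, where the original bound was $1/4$. Separately, we give a short rounding argument that yields a polynomial-time $1/2$-approximation for the max-min objective under binary preferences. No larger factor is possible for that problem unless $\mathrm{P}=\mathrm{NP}$, even when all courses have equal length.
\end{abstract}

\section{Introduction}

A department with more requests than seats would like to fill its classrooms without treating any student much worse than another. Timetables make this harder, since a seat is useless to a student who is already busy at that hour. Biswas, Ke, Khuller and Liu~\cite{BKKL} model courses as intervals and study a natural rule. Go through the seats in order of end time, and give each to a student with the fewest courses among those who want it and can take it.

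The central message of their paper is that this round-robin rule already has good guarantees. Their most general theorem about it, which we take as their main theorem, says that it is EF1-CC for binary preferences, uniform credits and arbitrary credit caps \cite[Theorems 16 and 18]{BKKL}. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Related Work}

Envy-freeness up to one good (EF1) was defined by Budish~\cite{Budish}. Fair allocation with a conflict graph on the items was studied by Chiarelli et al.~\cite{Chiarelli} for the max-min objective, by Hummel and Hetland~\cite{HH} for complete allocations, and by Equbal et al.~\cite{Equbal} for maximal EF1 allocations. For intervals that all agents value at one, with no caps, Li, Li and Zhang~\cite{LLZ} combined earliest-deadline-first with round robin. They obtained an EF1 allocation in which no agent can improve using the unassigned intervals. In the same setting, Borst, Shahkarami and Vaish~\cite{BSV} give a different EF1 algorithm that attains $2/3$ of the optimal total utility.

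For binary preferences, the only proof of the EF1-CC theorem that we know is the original one. It bounds envy between students by an induction along the envied bundle, with cases according to the current amount of envy \cite[Lemma 17]{BKKL}. It bounds envy of the unassigned seats by a second, greedy-stays-ahead induction, for which it refers to a textbook. Like that proof, ours uses the fact that a student below her cap can lose a course she wants to a richer student only because of a conflict.

Our other ingredients are also familiar. Charging an interval to an end time that it contains is a standard analysis of earliest-finish-time scheduling, and the factor $1/2$ for greedy throughput appears in \cite{Spieksma,BGNS}. Comparing loads at one well-chosen step of a least-loaded rule goes back to Graham~\cite{Graham}. What we add is the choice of that step, which makes it unnecessary to follow envy through the run. Our max-min algorithm adapts the rounding of Shmoys and Tardos~\cite{ST}, which cuts a fractional assignment into groups and matches groups to items.

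\subsection{Summary of Contributions}

All results assume that courses are intervals and carry equal credit. Table~\ref{tab:overview} compares them with the statements of~\cite{BKKL}.

\begin{itemize}
\item Our main contribution is the proof of the EF1-CC theorem in Section~\ref{sec:ef1}. It uses no induction, no auxiliary lemma and no outside result, and it treats both kinds of envy together.
\item Four further guarantees, each with its own proof in~\cite{BKKL}, follow in a few lines (Corollaries~\ref{cor:sw} and~\ref{cor:uniform}). Among them, the max-min factor for uniform utilities improves from $1/4$ to $1/2$.
\item We give separate short arguments for optimality when utilities, caps and lengths are all uniform, and for the max-min objective under binary preferences. For the latter we use a different algorithm and obtain the factor $1/2$. This matches or improves the ratio stated in~\cite{BKKL}, except in a range where we show that ratio to be NP-hard to achieve.
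\end{itemize}
We do not revisit the hardness results of~\cite{BKKL} or its dynamic program for a constant number of students.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Guarantee & Here & In \cite{BKKL}\\
\midrule
binary utilities & EF1-CC & Thm.~\ref{thm:main} & Thms.~16, 18\\
 & total utility, $1/2$ & Cor.~\ref{cor:sw} & Lem.~10, Thm.~15\\
 & max-min, $1/2$ & Thm.~\ref{thm:mm} & Thm.~19 (length ratio)\\
uniform utilities & EFX & Cor.~\ref{cor:uniform} & Thm.~12 (equal caps)\\
 & max-min, $1/2$ & Cor.~\ref{cor:uniform} & Lem.~14 ($1/4$, equal caps)\\
uniform utilities, caps, lengths & total utility, exact & Thm.~\ref{thm:equal} & Thm.~9\\
\bottomrule
\end{tabular}
\caption{The results and their counterparts.}\label{tab:overview}
\end{table}

\section{Preliminaries}

\subsection{Course Allocation Model}

There are $n$ students and $m$ courses. As in~\cite{BKKL}, a course with several seats is replaced by one copy per seat, and every course is worth one credit. We identify course $j$ with the nonempty interval $(\st(j),\en(j)]$. Two courses \emph{conflict} if their intervals intersect, so back-to-back courses do not conflict.

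Student $s$ has an integer \emph{cap} $C_s\ge0$ and an additive utility with $u_s(j)\in\{0,1\}$. She \emph{desires} $j$ if $u_s(j)=1$. Utilities are \emph{uniform} if every student desires every course. An \emph{allocation} consists of disjoint sets $A_1,\dots,A_n$ of courses, where $A_s$ is conflict-free and $|A_s|\le C_s$. Undesired courses add no utility, so we consider only allocations in which students receive courses they desire. Thus $u_s(A_s)=|A_s|$. The set $D$ of unassigned courses is called the \emph{charity}.

\subsection{Fairness Measures}

The \emph{social welfare}, or total utility, of an allocation is $\sum_s|A_s|$. Its \emph{max-min value} is $\min_s|A_s|$. The following notions of envy are those of~\cite{BKKL}, in which a student who has reached her cap is regarded as satisfied.

\begin{definition}[EF1, EF1-CC and EFX]
Let $s$ range over the students with $|A_s|<C_s$, and $t$ over all students. An allocation is
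\begin{itemize}
\item \emph{EF1} if $u_s(A_t)\le |A_s|+1$;
\item \emph{EF1-CC} if it is EF1 and $|I|\le |A_s|+1$ for every conflict-free set $I\subseteq D$ of courses that $s$ desires;
\item \emph{EFX} if $u_s(A_t\setminus\{j\})\le |A_s|$ for every $j\in A_t$.
\end{itemize}
\end{definition}

\section{Binary Preferences}

Algorithm~\ref{alg:rr} below is Algorithm~3 of~\cite{BKKL}. With uniform utilities and ties between students broken by index, it is their Algorithm~1. A conflict can be detected by looking at a student's most recent course, so the algorithm takes $O(nm)$ time after sorting.

\begin{algorithm}[H]
\caption{Round Robin \cite{BKKL}}\label{alg:rr}
\begin{algorithmic}[1]
\State Set $A_s\gets\emptyset$ for every student $s$.
\For{each course $j$, in nondecreasing order of end time}
\State Call $s$ a \emph{candidate} for $j$ if $s$ desires $j$, $|A_s|<C_s$, and no course in $A_s$ conflicts with $j$.
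\State If there is a candidate, give $j$ to a candidate with the fewest courses.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guaranteeing Envy-Freeness Up to One Good}\label{sec:ef1}

\begin{theorem}\label{thm:main}
For binary utilities, unit credits and arbitrary caps, the output of Algorithm~\ref{alg:rr} is EF1-CC, however ties are broken. More precisely, suppose that student $s$ finishes below her cap, and let $I$ be a conflict-free set of courses that she desires.
\begin{enumerate}
\item[(a)] If $I\subseteq D$, then $|I|\le|A_s|$.
\item[(b)] If $I\subseteq A_t$ for some student $t$, then $|I|\le|A_s|+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put a mark at the end time of each course in $A_s$. If $s$ was not a candidate for a course $j\in I$, then she already held a course that intersects $j$ and ends no later than $j$. Hence $j$ contains a mark.

The members of $I$ are disjoint intervals, so if each contains a mark, then $|I|\le|A_s|$. This proves (a), because an unassigned course had no candidates.

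In the remaining case of (b), let $j$ be the last member of $I$ that contains no mark. Then $s$ was a candidate for $j$ and $t$ was chosen, so at that moment $t$ held no more courses than $s$. At that moment $t$ held all members of $I$ before $j$, and all courses held by $s$ ended by $\en(j)$. Therefore
\[
\#\{\text{members of $I$ before $j$}\}\le\#\{\text{marks at or before }\en(j)\}.
\]
Every later member of $I$ lies after $\en(j)$ and contains its own mark, so
\[
\#\{\text{members of $I$ after $j$}\}\le\#\{\text{marks after }\en(j)\}.
\]
Adding the two inequalities gives $|I|-1\le|A_s|$.
\end{proof}

\subsection{Maximizing Social Welfare}

\begin{corollary}\label{cor:sw}
For binary utilities, unit credits and arbitrary caps, Algorithm~\ref{alg:rr} attains at least half of the optimal social welfare.
\end{corollary}

\begin{proof}
Let $(O_1,\dots,O_n)$ be optimal. For every $s$ we have $|O_s\cap D|\le|A_s|$. This is clear if $|A_s|=C_s$, and otherwise it is Theorem~\ref{thm:main}(a). So the optimum uses at most $\sum_s|A_s|$ courses in $D$, and there are only $\sum_s|A_s|$ courses outside $D$.
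\end{proof}

Theorem~15 of~\cite{BKKL} obtains this factor with another algorithm, in which the students in turn take a largest feasible set of remaining desired courses. The same proof covers it. Indeed, $O_s\cap D$ is feasible for $s$ and is available on her turn, so again $|O_s\cap D|\le|A_s|$.

\subsection{Maximizing the Max-Min Objective}

This subsection is independent of Theorem~\ref{thm:main}. The algorithm solves a linear program, cuts each student's fractional schedule into groups that are separated in time, and matches one course to each group.

\begin{theorem}\label{thm:mm}
For binary utilities, unit credits, arbitrary caps and arbitrary course lengths, an allocation with at least half of the optimal max-min value can be found in polynomial time.
\end{theorem}

\begin{proof}
Take variables $x_{sj}\ge0$, with $x_{sj}=0$ unless $s$ desires $j$. For all courses $j$, students $s$ and end times $p$, impose
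\[
\sum_{t} x_{tj}\le1,\qquad \sum_{i\,:\,p\in i}x_{si}\le1,\qquad \sum_i x_{si}\ge T.
\]
Find a solution for the largest integer $T\le\min(m,C_1,\dots,C_n)$ for which there is one. The indicator vector of an optimal allocation shows that $T$ is at least the optimal value.

Fix a student $s$, list the courses she desires, and give course $j$ the weight $x_{sj}$. While the list has weight at least $1$, do the following. Let $p$ be the first end time such that the listed courses ending at or before $p$ have weight at least $1$. Call these courses a \emph{group}, and delete from the list every course that starts strictly before $p$. This deletes the group, and all remaining courses lie after $p$. Hence the groups of $s$ are disjoint, and courses from different groups do not conflict.

A deleted course either ends strictly before $p$ or contains $p$. Those of the first kind weigh less than $1$ in total, by the choice of $p$, and those of the second kind weigh at most $1$. The final list weighs less than $1$. So if $g$ groups are formed, then $T<2g+1$, that is, $g\ge\lceil T/2\rceil$. Keep $\lceil T/2\rceil$ groups for each student.

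Any $k$ groups, each weighted by its own student, have total weight at least $k$. A course $j$ contributes at most $\sum_t x_{tj}\le1$ to this total, so these groups contain at least $k$ distinct courses. By Hall's marriage theorem the groups have distinct representatives, which a bipartite matching algorithm finds. Give each student the representatives of her groups. She receives $\lceil T/2\rceil\le C_s$ desired courses with no conflicts.
\end{proof}

\begin{theorem}\label{thm:hard}
For binary utilities and unit credits, it is NP-hard to decide whether the optimal max-min value is $2$ or at most $1$, even when every cap is $2$ and all courses have equal length.
\end{theorem}

The proof, a reduction from satisfiability, is in Appendix~\ref{app:hard}. It follows that the factor in Theorem~\ref{thm:mm} is best possible unless $\mathrm{P}=\mathrm{NP}$.

Theorem~19 of~\cite{BKKL} states that an augmenting-path algorithm comes within a factor $c$ of the optimum, where $c$ is the ratio of the longest course length to the shortest. We do not analyze that algorithm. For $c\ge2$, Theorem~\ref{thm:mm} gives a ratio at least as good. For $c<2$, no polynomial-time algorithm achieves the stated ratio unless $\mathrm{P}=\mathrm{NP}$ (see the end of Appendix~\ref{app:hard}).

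\section{Uniform Utilities}

\subsection{Guaranteeing EFX and Approximate Max-Min Fairness}

\begin{corollary}\label{cor:uniform}
For uniform utilities, unit credits and arbitrary caps, the output of Algorithm~\ref{alg:rr} is EFX and has at least half of the optimal max-min value.
\end{corollary}

\begin{proof}
All courses have utility $1$, so EFX is the same as EF1 and follows from Theorem~\ref{thm:main}.

Let $s$ be a student with the fewest courses, say $k$. If $k=C_s$, the max-min value is optimal. Otherwise, by Theorem~\ref{thm:main}(b), no student has more than $k+1$ courses, so fewer than $n(k+1)$ courses lie outside $D$. In any allocation, some bundle therefore has at most $k$ courses outside $D$. By Theorem~\ref{thm:main}(a), applied to $s$, that bundle has at most $k$ courses in $D$. Its size is thus at most $2k$.
\end{proof}

The factor is tight for this algorithm. Take two students with cap $2$ and the courses $(0,1]$, $(0,2]$, $(2,3]$, $(1,4]$. With ties broken by index, the second student receives only $(0,2]$, although both students could have two courses.

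\subsection{Maximizing Social Welfare}

\begin{theorem}\label{thm:equal}
Suppose that utilities are uniform, credits are unit, all caps are equal, and ties between students go to the lowest index. Then Algorithm~\ref{alg:rr} can be run in $O(n+m)$ time after sorting. If all courses also have equal length, it maximizes social welfare.
\end{theorem}

The proof is in Appendix~\ref{app:equal}. Like the one in~\cite{BKKL}, it is a greedy-stays-ahead argument. The hypothesis of equal caps appears in the summary of results of~\cite{BKKL}, though not in the statement of its Theorem~9, and it is needed. With $C_1=1$, $C_2=2$ and courses $(0,1]$, $(1,2]$, $(1,2]$, the algorithm assigns two courses while the optimum assigns three.

\section{Conclusions and Future Work}

The end times of a student's own courses account for every desired course that she loses to a conflict. One comparison of loads then gives the EF1-CC theorem for binary preferences. Both steps count courses, so the proof does not extend as it stands to general additive utilities or to unequal credits. A further question is whether the max-min guarantee of Theorem~\ref{thm:mm} can be achieved together with EF1-CC.

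\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Satisfiability of CNF formulas is NP-complete when every variable occurs at most three times~\cite{Tovey}. Repeatedly eliminate variables that occur with only one sign, and then negate variables where necessary. We may thus assume that each variable has one negative occurrence and at most two positive ones.

For each variable $v$, create the four courses $v_i=(i,i+2]$, $0\le i\le3$, and a student who desires exactly these. Her conflict-free pairs are $\{v_0,v_2\}$, $\{v_0,v_3\}$ and $\{v_1,v_3\}$. Let $v_0$ represent the negative occurrence of $v$, let $v_1$ represent the first positive occurrence, and let $v_3$ represent the second if there is one. For each clause, create a private course $(5,7]$ and a student who desires it and the courses representing the occurrences in that clause. Every cap is $2$.

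Given a satisfying assignment, let the student of $v$ take $\{v_0,v_2\}$ if $v$ is true and $\{v_1,v_3\}$ if $v$ is false. The courses representing true literals remain free. Each clause student takes one of these and her private course, so everyone has two courses.

Conversely, suppose everyone has two courses. Then each clause student holds a course representing one of her literals. Set $v$ to false exactly when a clause student holds $v_0$. In that case the student of $v$ must hold $\{v_1,v_3\}$, so no clause student holds a positive occurrence of $v$. Every literal held by a clause student is therefore true, and the formula is satisfied.
\end{proof}

The proof is unchanged if the private courses are $(5,5+2c]$. Hence the same hardness holds for every fixed rational length ratio $c\ge1$.

\subsection{Proof of Theorem~\ref{thm:equal}}\label{app:equal}

\begin{proof}
Let $C$ be the common cap. Number the courses in the order processed, and let $a_1<a_2<\cdots$ be those assigned. We claim that they go to students $1,\dots,n,1,\dots$ cyclically. Suppose this holds for $a_1,\dots,a_{r-1}$. The next student in the cycle has the fewest courses, and has the lowest index among such students. Either she holds nothing, or her last course $a_{r-n}$ ends no later than the last course of any other student. So she is a candidate whenever anyone is, and she is chosen. This proves the claim.

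It also shows that, for $r\le nC$, the course $a_r$ is the first $j>a_{r-1}$ with $\st(j)\ge\en(a_{r-n})$, if there is one. Here $a_0=0$, and the condition on $\st(j)$ is omitted for $r\le n$. This test takes constant time per course.

Now suppose that lengths are equal, so the start times are sorted as well. Let $o_1<\dots<o_q$ be the courses of an optimal allocation, where $q\le nC$. For $r>n$, two of $o_{r-n},\dots,o_r$ belong to the same student, and hence $\en(o_{r-n})\le\st(o_r)$. By induction on $r\le q$, the course $a_r$ exists and $a_r\le o_r$. Indeed, $o_r>o_{r-1}\ge a_{r-1}$ for $r>1$, and $\st(o_r)\ge\en(o_{r-n})\ge\en(a_{r-n})$ for $r>n$, so $o_r$ passes the test. The algorithm therefore assigns at least $q$ courses.
\end{proof}

\end{document}
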